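# Monotone peer exclusion admits no limit cycle under replicator dynamics: a global classification for repeated group interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups often protect a public good by expelling those who do not pay for it. Liu, Xiao, Chen and Szolnoki showed that early exclusion in a repeated public goods game creates a locally stable heteroclinic cycle of cooperators, defectors and excluders, and they also reported an interior limit cycle. Here we determine the global replicator dynamics for every group size and every *monotone* exclusion protocol. In such a protocol, monitoring and exclusion are costly, expulsions are independent given the events common to the group, and exclusion becomes neither harder nor dearer with more excluders or fewer defectors. We prove that periodic orbits never occur, so the reported limit cycle does not exist. If a lone excluder among defectors at least breaks even, all but finitely many interior orbits approach the heteroclinic cycle. Otherwise, all but finitely many converge to full defection. When the lone excluder makes a strict gain, every sufficiently small positive rate of uniform mutation produces exactly one limit cycle, which attracts all but finitely many interior orbits.

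## 1. Introduction

A public good benefits people whether or not they help to provide it, so selection tends to erode contributions [1]. One remedy is to deny free-riders access, and experiments show that the threat of expulsion can raise contributions substantially [2].

Sasaki and Uchida [3] studied this remedy in one-shot games without a monitoring cost and found that excluders can invade defectors. Liu, Wang, Chen and Perc [4] added a monitoring cost. Liu, Xiao, Chen and Szolnoki [5] then considered repeated games in which all defectors are expelled in a prescribed round. They proved that the interior equilibrium is unstable and that, for early exclusion, the boundary of the state space is an asymptotically stable heteroclinic cycle. Both [4] and [5] also assert the existence of an interior limit cycle. Later work on indirect exclusion [6] concerns a one-dimensional replicator equation.

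These stability results are local, and they assume faultless and permanent exclusion. The classical absence of limit cycles in three-strategy matrix games [7] does not apply, because group payoffs are nonlinear in the frequencies. Global results for optional participation [8] and reward funds [9] rely on a separation of variables that is not available for general exclusion rules. The effects of re-entry and of errors were raised as questions in [5].

In this work we prove a global classification for a class of protocols that contains the model of [5], as well as failed expulsions, re-entry, voting and cost sharing. The main step is an inequality showing that the replicator flow expands area in logarithmic coordinates. Volume arguments of this kind are classical [10, 11]. What is new is that the expansion follows from the sharing of the pool and Jensen's inequality, without explicit payoff formulas. The classification confirms the stability results quoted above, but refutes the interior limit cycles asserted for pure peer exclusion in [4, 5]. We then show how rare mutation produces a true limit cycle.

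## 2. Model and Methods

Groups of $N\ge2$ players are drawn at random from an infinite population, and we put $n=N-1$. Cooperators ($C$) and excluders ($E$) contribute $c>0$ per round, while defectors ($D$) contribute nothing. The pool is multiplied by $F\in(1,N)$ and divided equally among the members present. Play continues with probability $w\in[0,1)$, so the expected number of rounds is $r=1/(1-w)$.

### (a) Exclusion protocols

Let the random variable $\tau$ describe a typical round, for example its number and any chance events common to the group. Its law does not depend on the composition of the group. Contributors are always present. In a group with $j$ excluders and $d$ defectors, a *protocol* specifies two things:

- Given $\tau$, each defector is present independently with probability $s_\tau(j,d)$, where $s_\tau(0,d)=1$.
- Each excluder pays an expected total cost $\kappa(j,d)$ for monitoring and exclusion.

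The protocol is **monotone** if the following conditions hold.

**(M1)** Both $s_\tau(j,d)$ and $\kappa(j,d)$ are non-increasing in $j$ and non-decreasing in $d$.

**(M2)** Costs are positive: $\kappa>0$, and $\Delta:=\kappa(N-1,1)-\kappa(N,0)>0$.

The following protocols are monotone for any monitoring cost $\sigma>0$ and exclusion cost $c_E>0$.

*Fixed-round exclusion.* In a fraction $R/r\in(0,1]$ of the rounds, all defectors are absent provided $j\ge1$. In the other rounds they are present. The cost is $\kappa=\sigma+c_Ed$. The model of [5] with exclusion round $1\le\varsigma\le r$ has $R=r-\varsigma+1$, and pure peer exclusion in [4] has $R=r=1$. The payoffs in [5] replace the random game length by its mean. Exact averaging gives instead $R=w^{\varsigma-1}r$ and multiplies $c_E$ by $w^{\varsigma-1}$.

*Imperfect exclusion with re-entry.* Before each round, an absent defector returns with probability $q$. Each excluder then tries to expel each present defector, at cost $c_E$ and with success probability $p$. Here $\tau=t\ge1$ with probability $(1-w)w^{t-1}$, and
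$$s_0=1,\qquad s_t=(1-p)^j[q+(1-q)s_{t-1}],\qquad \kappa=\sigma+c_Ed\sum_{t\ge1}w^{t-1}[q+(1-q)s_{t-1}].$$

*Voting and cost sharing.* In fixed-round exclusion, one may require $j$ to reach a quorum before defectors are expelled, with every vote still paid for. One may also replace the cost by $(\sigma+c_Ed)/j$.

Suppose a focal player has $N_C,N_D,N_E$ co-players of the three types. Put $m=N_C+N_E$ and
$$G(s)=\mathbb E\frac1{m+1+X},\qquad X\sim\mathrm{Bin}(N_D,s).$$
With $s'=s_\tau(N_E,N_D+1)$, the expected shares in one round, in units of $Fc$, are
$$b_C=(m+1)G\big(s_\tau(N_E,N_D)\big),\quad b_D=m\,s'G(s'),\quad b_E=(m+1)G\big(s_\tau(N_E+1,N_D)\big).$$

### (b) Evolutionary dynamics

Let $(x,y,z)=(x_C,x_D,x_E)$ be the frequencies, a point of the simplex $S_3$. Averaging over $\tau$ and the multinomial law of the co-players gives
$$P_C=rc(F\,\mathbb Eb_C-1),\quad P_D=rcF\,\mathbb Eb_D,\quad P_E=rc(F\,\mathbb Eb_E-1)-\mathbb E\kappa(N_E+1,N_D).$$
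The replicator equation is
$$\dot x_a=x_a(P_a-\bar P),\qquad \bar P=\sum_ax_aP_a. \tag{1}$$
As in [5], the replicator-mutator equation lets an offspring switch to each other strategy with probability $\mu$:
$$\dot x_a=(1-2\mu)x_aP_a+\mu\sum_{b\ne a}x_bP_b-x_a\bar P. \tag{2}$$

The decisive quantity is the payoff of a lone excluder among defectors,
$$\lambda=rc\Big(F\,\mathbb E\frac1{1+X}-1\Big)-\kappa(1,n),\qquad X\sim\mathrm{Bin}\big(n,s_\tau(1,n)\big). \tag{3}$$

## 3. Results

All proofs are given in the Supplementary Material.

### (a) Evolutionary dynamics without mutation

**Theorem 1.** *For every monotone protocol, equation (1) has no periodic orbit and only finitely many equilibria. Every interior equilibrium is unstable.*

1. *If $\lambda\ge0$, all but finitely many interior orbits have the whole boundary cycle $C\to D\to E\to C$ as their $\omega$-limit set. For $\lambda>0$ this cycle is also asymptotically stable.*
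2. *If $\lambda<0$, all but finitely many interior orbits converge to $D$.*

*Each exceptional orbit is, or converges to, an equilibrium other than a vertex.*

The performance of exclusion in groups with several excluders therefore has no effect on which case occurs. For example, any quorum of two or more gives $\lambda<0$.

For fixed-round exclusion we can list the exceptional orbits. Set
$$\delta=rc\Big(1-\frac FN\Big),\qquad B=\frac{nFcR}{N},\qquad A=B-\delta,\qquad k=nc_E,$$
so that $\lambda=A-k-\sigma$. When $A>0$, put $\alpha=(A/B)^{1/n}$.

**Corollary 1.** *Consider fixed-round exclusion with $\sigma,c_E>0$. An interior equilibrium exists exactly when $A>0$ and $A-k\alpha>\sigma$. It is then unique and a hyperbolic source.*

1. *If $\lambda\ge0$, every interior orbit except this equilibrium has $\omega$-limit set $\partial S_3$.*
2. *If $\lambda<0$ and the equilibrium exists, exactly two interior orbits fail to converge to $D$. They are the equilibrium and one orbit tending to a saddle on the edge $DE$.*
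3. *If there is no interior equilibrium, every interior orbit converges to $D$.*

Take the values $N=5$, $F=3$, $c=1$, $c_E=0.4$, $w=0.9$, $\sigma=0.1$ used in [5]. Then $\lambda=20.7-2.4\varsigma$, so case 1 holds exactly for $\varsigma\le8$. Exact averaging over the game length gives $\lambda=22.4\cdot0.9^{\varsigma-1}-4.1$, and the range becomes $\varsigma\le17$.

Gaunersdorfer [12] showed that time averages fail to converge near an attracting heteroclinic cycle. Corollary 1 makes this behaviour global.

**Corollary 2.** *Consider fixed-round exclusion with $\sigma,c_E,\lambda>0$. Every nonconstant interior solution of (1) satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^Tx\,dt=\frac{\lambda}{\lambda+\sigma+\delta},\qquad \limsup_{T\to\infty}\frac1T\int_0^Tx\,dt=\frac{\lambda+k}{\lambda+k+\sigma+\delta}.$$

For the values above and $\varsigma=8$, these limits are about $0.27$ and $0.43$.

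Monotonicity cannot be dropped from Theorem 1. Changing a single cost is enough to create a cycle.

**Proposition 1.** *Take the values above with $\varsigma=1$, and raise $\kappa(5,0)$ from $0.1$ to $0.2$. Then (1) has an interior limit cycle.*

Part of Theorem 1 extends to competition among several kinds of excluders, such as players who act in different rounds.

**Proposition 2.** *Let there be $L$ excluder types, with type $l$ paying $\sigma_l+c_ld$, where $c_l>0$. Suppose $s_\tau(j_1,\dots,j_L,d)$ is non-increasing in each $j_l$ and non-decreasing in $d$. Then, under replicator dynamics, the smallest of the $L+2$ frequencies tends to zero from Lebesgue-almost every initial state.*

### (b) Evolutionary dynamics with mutation

Mutation is known to generate limit cycles in rock-paper-scissors games [13, 14], and oscillations of (2) were observed numerically in [5]. For rare mutation we obtain existence, uniqueness and the basin of attraction.

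**Theorem 2.** *For every monotone protocol with $\lambda>0$ there is $\mu_0>0$ such that, for $0<\mu<\mu_0$, equation (2) has exactly one periodic orbit in $S_3$. This orbit is hyperbolic and stable, and it attracts all but finitely many interior orbits. It tends to $\partial S_3$ in Hausdorff distance as $\mu\to0$. For fixed-round exclusion, the only exceptional interior orbit is the unique interior equilibrium.*

## 4. Discussion

Under monotone exclusion and replicator dynamics, cooperation returns indefinitely from typical initial states exactly when a lone excluder breaks even. This does not amount to stable coexistence, since every strategy becomes arbitrarily rare along the way. When the lone excluder gains strictly, rare mutation turns the motion into a regular oscillation.

The outward drift can be very slow. For the values above with $\varsigma=1$, linearisation shows that small oscillations grow by about $0.2\%$ per revolution. This may explain why numerical orbits appear closed.

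We have not treated finite populations or the mistaken expulsion of contributors. Our proof also gives no explicit value of $\mu_0$, and it leaves open whether (2) has at most one limit cycle at every mutation rate.

## Supplementary Material

We use the Poincaré–Bendixson theorem and three other standard facts.

- **(F1)** A planar cycle of hyperbolic saddles is asymptotically stable from inside if the product of the ratios of contracting to expanding rates exceeds one. It is repelling if the product is less than one ([11]; [5, Theorem 1]).
- **(F2)** A forward trajectory that stays sufficiently near an equilibrium lies in its local centre-stable manifold [15, Theorem III.7].
- **(F3)** The flow restricted to the $\omega$-limit set of a bounded trajectory is chain recurrent [16].

## S1. Evolutionary dynamics without mutation

### S1.1 Expansion of area

Write $x_a=e^{\xi_a}/\sum_be^{\xi_b}$. On functions of the frequencies, $\partial/\partial\xi_a$ acts as
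$$L_a=x_a\Big(\partial_a-\sum_bx_b\partial_b\Big),\qquad\text{and}\qquad\sum_aL_a=0.$$
The coordinates $(\log(y/x),\log(z/x))$ identify the interior of $S_3$ with the plane. In them, (1) is the vector field $(P_D-P_C,P_E-P_C)$, whose divergence is
$$\Phi=L_D(P_D-P_C)+L_E(P_E-P_C)=\sum_aL_aP_a.$$
This is a polynomial in $x,y,z$ that vanishes at the vertices.

**Lemma 1.** *For every monotone protocol, $\Phi\ge n\Delta\,yz^n$ on $S_3$. For fixed-round exclusion, $\Phi=kyz$.*

At the interior equilibrium, the second formula is the trace computed in [5].

*Proof.* The logarithmic derivative of a multinomial probability with respect to $\xi_a$ is $N_a-nx_a$. Hence $L_a\mathbb E\psi=\mathrm{Cov}(N_a,\psi)$ for every function $\psi$ of the co-players, and
$$\Phi=rcF\sum_a\mathrm{Cov}(N_a,b_a)-\mathrm{Cov}\big(N_E,\kappa(N_E+1,N_D)\big). \tag{4}$$

In every group, the shares add up to the number of contributors. A random member therefore has expected share $\sum_ax_a\mathbb Eb_a=x+z$. Since $\mathbb Em=n(x+z)$,
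$$\sum_a\mathrm{Cov}(N_a,b_a)=\mathbb E\,[N_Cb_C+N_Db_D+N_Eb_E-m]. \tag{5}$$

We claim that the bracket is nonnegative for every $\tau$ and every composition. It vanishes if $m=0$ or $N_D=0$. Otherwise put $s=s_\tau(N_E,N_D)$. The function $G$ is non-increasing, so (M1) gives $b_E\ge b_C=(m+1)G(s)$. The function
$$sG(s)=\frac1{N_D+1}\,\mathbb E\frac{Y}{m+Y},\qquad Y\sim\mathrm{Bin}(N_D+1,s),$$
is non-decreasing, so (M1) also gives $b_D\ge msG(s)$. Thus the bracket is at least
$$m\,[(m+1+N_Ds)G(s)-1].$$
This is nonnegative by Jensen's inequality, because $\mathbb EX=N_Ds$.

For the cost term in (4), condition on the type of one co-player. Let $j,d$ count the excluders and defectors among the other $n-1$ co-players. By symmetry,
$$-\mathrm{Cov}(N_E,\kappa)=nz\,\mathbb E\Big[x\big(\kappa(j+1,d)-\kappa(j+2,d)\big)+y\big(\kappa(j+1,d+1)-\kappa(j+2,d)\big)\Big]. \tag{6}$$
Both differences are nonnegative by (M1). On the event $j=n-1$, which has probability $z^{n-1}$, the second equals $\Delta$. This proves the bound.

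For fixed-round exclusion, the bracket in (5) vanishes both when all defectors are present and when all are expelled. Expression (6) equals $nc_Eyz$. ∎

**Lemma 2.** *Let $V$ be an analytic vector field with positive divergence on a simply connected open set $\Omega\subset\mathbb R^2$.*

*(a) If a forward trajectory stays in $\Omega$, all its $\omega$-limit points in $\Omega$ are equilibria. In particular, there is no periodic orbit.*

*(b) The non-isolated equilibria form a one-dimensional manifold with no compact component. Hence the set of all equilibria is finite if it is compact.*

*(c) At most two nonconstant orbits converge to any given equilibrium.*

*Proof.* (a) Suppose that an $\omega$-limit point in $\Omega$ is regular. Take a small flow box $\{|t|<\eta,\ |p|<\eta\}$ centred there, with $V=\partial_t$. The successive crossings $p_i$ of the transversal $\{t=0\}$ are monotone and tend to $0$.

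The trajectory from $p_i$ to $p_{i+1}$, together with the transversal segment between them, is a Jordan curve. The segment is a single point if the orbit is periodic. The flux of $V$ through this curve comes only from the segment, so it tends to zero.

The curve cuts the box into two pieces, one of which lies inside it. For large $i$ it therefore encloses one of the two fixed parts $\{p>\eta/2\}$ and $\{p<-\eta/2\}$ of the box. By Green's theorem the flux is bounded below by a positive constant, a contradiction.

(b) At an equilibrium the Jacobian has positive trace, so one component of $V$ has nonzero gradient. Its zero set is locally an analytic arc. On this arc the other component either vanishes identically or has isolated zeros. This proves the manifold statement. A compact component would be a Jordan curve with zero flux, which Green's theorem forbids.

(c) Some eigenvalue has positive real part, so the centre-stable manifold is a point or a curve. By (F2), at most one orbit converges along each side of it. ∎

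### S1.2 Equilibrium points

On the closed edge $CD$ we have $P_D-P_C=\delta>0$. On the closed edge $CE$ we have $P_C-P_E=\mathbb E\kappa(N_E+1,0)>0$. The latter difference equals $\sigma_C:=\kappa(1,0)$ at $C$ and $\sigma_E:=\kappa(N,0)\le\sigma_C$ at $E$.

On the edge $DE$ we have $L_C=0$ and $L_E=-L_D=yz\,d/dz$. Lemma 1 gives
$$\frac d{dz}(P_E-P_D)\ge n\Delta z^{n-1}. \tag{7}$$
Thus $P_E-P_D$ increases strictly from $\lambda$ at $D$ to a value $\lambda'>\lambda$ at $E$. The open edge contains an equilibrium $Q$ exactly when $\lambda<0<\lambda'$. This equilibrium is unique and has a positive eigenvalue along the edge.

All three payoffs agree at an interior equilibrium. Interior equilibria can therefore accumulate on the boundary only at $Q$. Suppose they do. By (7), the set $\{P_E=P_D\}$ is near $Q$ an analytic arc transverse to the edge, and $P_C-P_D$ must vanish identically on it. By Lemma 2(b), the non-isolated interior equilibria together with $Q$ then form a compact one-dimensional manifold with exactly one boundary point. No such manifold exists.

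So the interior equilibria form a compact set, which is finite by Lemma 2(b). Each is unstable because $\Phi>0$ there.

### S1.3 Heteroclinic cycle and global convergence

*Proof of Theorem 1.* Lemmas 1 and 2 rule out periodic orbits. Let $\omega$ be the $\omega$-limit set of an interior orbit.

Suppose $\omega$ meets the interior. Its interior points are equilibria by Lemma 2(a), and there are finitely many of these. Since $\omega$ is connected, it is a single equilibrium. By Lemma 2(c), this happens for only finitely many orbits.

Otherwise $\omega$ is a point, a closed arc of $\partial S_3$, or all of $\partial S_3$. An arc contains a regular point that the flow crosses in only one direction, with no route back inside the arc. This contradicts (F3).

The limit cannot be $C$, since $y/x$ increases near $C$. It cannot be $E$, since $x/z$ increases near $E$. At most two nonconstant orbits converge to $Q$, by the proof of Lemma 2(c). For all remaining orbits, $\omega=\{D\}$ or $\omega=\partial S_3$.

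If $\lambda<0$, then $D$ is a sink with eigenvalues $-\delta$ and $\lambda$. Any $\omega$-limit set containing $D$ then equals $\{D\}$.

If $\lambda\ge0$, then $P_E-P_D\ge0$ on the edge $x=0$. Hence $P_E-P_D\ge-Mx$ on $S_3$ for some constant $M$. Along a trajectory converging to $D$, the frequency $x$ would decay exponentially. Then $\log(z/y)$ would be bounded below, which is impossible. Thus $\omega=\partial S_3$.

Finally, for $\lambda>0$ the product in (F1) is
$$\frac{\sigma_C}{\delta}\cdot\frac\delta\lambda\cdot\frac{\lambda'}{\sigma_E}=\frac{\sigma_C\lambda'}{\sigma_E\lambda}>1. \tag{8}$$
This gives asymptotic stability. ∎

### S1.4 Fixed-round exclusion

*Proof of Corollary 1.* Put $u=1-z$. The payoffs give
$$P_C-P_D=A-Bu^n,\qquad P_E-P_C=y(Bu^{n-1}-k)-\sigma. \tag{9}$$
An interior equilibrium requires $u=\alpha$ and $y=\sigma\alpha/(A-k\alpha)\in(0,\alpha)$. This is the stated condition, and it holds whenever $\lambda\ge0$.

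In the variables $(y,z)$, at this equilibrium,
$$\partial_y(P_D-P_C)=0,\qquad\partial_z(P_D-P_C)<0,\qquad\partial_y(P_E-P_C)>0. \tag{10}$$
The change to logarithmic coordinates preserves orientation, so the Jacobian of the vector field has positive determinant. Its trace is $\Phi>0$. The equilibrium is therefore a source, and no other orbit converges to it.

It remains to count the interior orbits converging to $Q$, when $Q$ exists. There $y=\zeta:=(A-\sigma)/k$, and the transverse eigenvalue is $B(\alpha^n-\zeta^n)$. The inequality $\zeta>\alpha$ is equivalent to the existence of the interior equilibrium. In that case $Q$ is a saddle with exactly one stable branch in the interior. If $\zeta<\alpha$, then $Q$ is a source.

For $\zeta=\alpha$ we use the variable $f=y/u$, following [8]. By (9),
$$\dot f=f(1-f)(Bu^n-A),\qquad\dot u=u(1-u)[\sigma-f(A-ku)].$$
Since $A-k\alpha=\sigma$, we have $\dot u>0$ at all interior points with $u\ge\alpha$. An orbit converging to $Q$ must therefore keep $u<\alpha$. But then $f$ decreases and cannot tend to $1$. Theorem 1 now gives all three cases. ∎

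*Proof of Proposition 1.* Here $B=24$, $A=20$ and $k=1.6$. The change subtracts $0.1z^4$ from $P_E$ and preserves the directions of the edges. The product in (F1) becomes $(0.1\cdot19.8)/(0.2\cdot18.3)<1$, so the boundary repels.

The unique interior equilibrium has
$$z=1-(5/6)^{1/4}<0.05,\qquad y=\frac{0.1(1+z^4)}{20/(1-z)-1.6}>0.005.$$
The signs in (10) still hold, and the trace is $1.6yz-0.4z^4(1-z)>0$. So the equilibrium is a source. By Poincaré–Bendixson, orbits leaving it converge to an interior limit cycle. ∎

### S1.5 Time averages

For a monotone protocol with $\lambda>0$, let $g_a$ be the linear function that agrees with $P_a-\bar P$ at the vertices:
$$g_C(v)=\sigma_Ev_E-\delta v_D,\qquad g_D(v)=\delta v_C-\lambda'v_E,\qquad g_E(v)=\lambda v_D-\sigma_Cv_C. \tag{11}$$
The linear map $g$ has determinant $\delta(\sigma_E\lambda-\sigma_C\lambda')$, which is nonzero by (8). Also, every invariant probability measure of (1) on $\partial S_3$ is carried by the vertices, because no other boundary point is recurrent.

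*Proof of Corollary 2.* The argument follows [12]. Let $v(T)$ be the time average of the solution over $[0,T]$. By Corollary 1, every limit of its occupation measures is invariant and supported on the boundary, hence on the vertices. Integrating (1) gives
$$T^{-1}\log x_a(T)=g_a(v(T))+o(1).$$
Every accumulation point of $v(T)$ therefore satisfies $g_a\le0$ for all $a$.

Here $\sigma_C=\sigma_E=\sigma$ and $\lambda'=\lambda+k$. With $\rho=\lambda'/\lambda$, these inequalities define the triangle whose corners are proportional to
$$(\lambda,\sigma,\delta),\qquad(\rho\lambda,\sigma,\delta),\qquad(\rho\lambda,\rho\sigma,\delta).$$
The solution approaches the midpoint of each edge along a sequence of times tending to infinity. Along it, two of the $g_a(v(T))$ tend to zero. So each corner is an accumulation point. After normalisation, the first corner has the smallest first coordinate and the second has the largest. ∎

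### S1.6 Several types of excluders

*Proof of Proposition 2.* The argument for (5) is unchanged, since $b_{E_l}\ge b_C$ for each $l$. Writing $z_l$ for the frequency of type $l$, we have $\mathrm{Cov}(N_{E_l},N_D)=-nz_ly$. Hence $\Phi\ge ny\sum_lc_lz_l>0$ in the interior.

Let $\phi_t$ be the flow in logarithmic coordinates. Let $K$ be a closed ball, and let $\gamma>0$ be the minimum of $\Phi$ on $K$. Liouville's formula gives
$$\int_K\int_0^\infty\mathbf 1_K(\phi_t\xi)\,dt\,d\xi=\int_K\int_0^\infty\mathbf 1_K(\phi_{-t}\xi)\,e^{-\int_0^t\Phi(\phi_{-t'}\xi)\,dt'}\,dt\,d\xi\le\frac{|K|}\gamma,$$
where the last step uses $\mathbf 1_K\le\Phi/\gamma$.

Taking balls of all integer radii, we see that almost every trajectory spends finite time in every ball. Its speed is bounded, so it tends to infinity. This means that the smallest frequency tends to zero. ∎

## S2. Evolutionary dynamics with mutation

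We prove Theorem 2. Put $\varepsilon=\mu/(1-3\mu)$. After a constant rescaling of time, (2) becomes
$$\dot x_a=x_a(P_a-\bar P)+\varepsilon\bar P(1-3x_a). \tag{12}$$
In the interior this is the replicator equation with payoffs $P_a+\varepsilon\bar P/x_a$. We have $L_a(1/x_a)=1-1/x_a$, and $(L_a\bar P)/x_a$ is a polynomial. The divergence in logarithmic coordinates is therefore
$$\Phi_\varepsilon=\Phi-\varepsilon\bar P\sum_a\frac1{x_a}+O(\varepsilon), \tag{13}$$
with an error that is uniform over the interior.

### S2.1 Behaviour at the boundary

By (M1) and (3), $\kappa\le\kappa(1,n)\le rc(F-1)-\lambda$. Hence
$$\bar P=rc(F-1)(x+z)-z\,\mathbb E\kappa\ge\lambda(x+z).$$
Thus $S_3$ is forward invariant, and the field points strictly inward at every boundary point except $D$, which remains an equilibrium.

Near $D$ we have $\dot z\ge\varepsilon\lambda(x+z)/2$ and $\dot x\ge-Mx$ for some $M>0$. So $z+\varepsilon\lambda x/(4M)$ increases strictly in a punctured neighbourhood of $D$, and no interior orbit accumulates at $D$. An $\omega$-limit set is invariant, so it contains no other boundary point either. Every interior orbit therefore has a compact $\omega$-limit set in the interior.

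### S2.2 Existence and location of periodic orbits

By Theorem 1, we can choose a small $h>0$ such that $U=\{xyz\le h\}$ lies in the basin of $\partial S_3$ for (1).

A point with $\max_a(P_a-\bar P)\le0$ is an equilibrium of (1). The only equilibria in $U$ are the vertices, where this maximum is positive. It is therefore bounded below on $U$ by a positive constant. An interior equilibrium of (12) satisfies $P_a-\bar P\le3\varepsilon\bar P$ for all $a$. Hence $U$ contains none when $\varepsilon$ is small.

Fix $h'\in(0,h)$. Asymptotic stability gives a time $T$ such that the flow of (1) maps $U$ into $\{xyz<h'\}$ at all times in $[T,2T]$. By continuity, the same holds for (12) when $\varepsilon$ is small. By iteration, it then holds at all times $t\ge T$.

By S2.1 and Poincaré–Bendixson, every interior trajectory that meets $U$ converges to a periodic orbit. In particular, a periodic orbit exists.

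For small $\varepsilon$, Lemma 1 and (13) give $\Phi_\varepsilon>0$ on the convex set $\{xyz>h/2\}$. The interior equilibria form a compact subset of this set, so they are finite in number by Lemma 2(b). By Lemma 2(a) and (c), forward trajectories that avoid $U$ converge to equilibria and belong to finitely many orbits.

Every periodic orbit thus meets $U$, and so lies in $\{xyz<h'\}$. It surrounds an equilibrium, and therefore surrounds the whole connected set $\{xyz\ge h'\}$. Since $h'$ was arbitrary, all periodic orbits tend to $\partial S_3$ in Hausdorff distance as $\varepsilon\to0$.

### S2.3 Stability and uniqueness

Write $\langle\cdot\rangle$ for the average over a periodic orbit. We claim that $\langle\Phi_\varepsilon\rangle<0$ for every periodic orbit once $\varepsilon$ is small.

Otherwise, take periodic orbits with $\langle\Phi_\varepsilon\rangle\ge0$ along a sequence $\varepsilon\to0$. A subsequence of their occupation measures converges to an invariant probability measure of (1) on $\partial S_3$. This measure gives weights $v=(v_C,v_D,v_E)$ to the vertices.

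The derivative of $\log x_a$ has mean zero over a period. By (11) and (12),
$$0\le\langle\varepsilon\bar P/x_a\rangle=-\langle P_a-\bar P\rangle+3\varepsilon\langle\bar P\rangle\longrightarrow-g_a(v).$$
So every $g_a(v)$ is nonpositive. They cannot all vanish, because $g$ is invertible and $v\ne0$. Since $\Phi$ vanishes at the vertices, (13) gives
$$\langle\Phi_\varepsilon\rangle\longrightarrow\sum_ag_a(v)<0,$$
a contradiction. Every periodic orbit thus has multiplier $\exp\oint\Phi_\varepsilon\,dt<1$, and so is hyperbolic and stable.

Suppose there were two periodic orbits. By S2.2 they would be nested and bound an invariant annulus without equilibria. A point inside the annulus close to one of them is not periodic. By Poincaré–Bendixson, its backward limit set is a periodic orbit, and that orbit cannot be stable. This contradiction proves uniqueness.

For fixed-round exclusion, the only equilibrium of (1) in $\{xyz\ge h\}$ is a hyperbolic source. By compactness and the implicit function theorem, the same is true of (12) for small $\varepsilon$. No other orbit converges to a source, so it is the only exception. ∎

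## References

1. G. Hardin, The tragedy of the commons, *Science* 162 (1968), 1243–1248.
2. M. Cinyabuguma, T. Page and L. Putterman, Cooperation under the threat of expulsion in a public goods experiment, *J. Public Econ.* 89 (2005), 1421–1435.
3. T. Sasaki and S. Uchida, The evolution of cooperation by social exclusion, *Proc. R. Soc. B* 280 (2013), 20122498.
4. L. Liu, S. Wang, X. Chen and M. Perc, Evolutionary dynamics in the public goods games with switching between punishment and exclusion, *Chaos* 28 (2018), 103105.
5. L. Liu, Z. Xiao, X. Chen and A. Szolnoki, Early exclusion leads to cyclical cooperation in repeated group interactions, arXiv:2202.08503 (2022).
6. L. Liu and X. Chen, Indirect exclusion can promote cooperation in repeated group interactions, arXiv:2208.12977 (2022).
7. J. Hofbauer, On the occurrence of limit cycles in the Volterra–Lotka equation, *Nonlinear Anal.* 5 (1981), 1003–1007.
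8. C. Hauert, S. De Monte, J. Hofbauer and K. Sigmund, Replicator dynamics for optional public good games, *J. Theor. Biol.* 218 (2002), 187–194.
9. T. Sasaki and T. Unemi, Replicator dynamics in public goods games with reward funds, *J. Theor. Biol.* 287 (2011), 109–114.
10. I. Eshel and E. Akin, Coevolutionary instability of mixed Nash solutions, *J. Math. Biol.* 18 (1983), 123–133.
11. J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.
12. A. Gaunersdorfer, Time averages for heteroclinic attractors, *SIAM J. Appl. Math.* 52 (1992), 1476–1489.
13. M. Mobilia, Oscillatory dynamics in rock-paper-scissors games with mutations, *J. Theor. Biol.* 264 (2010), 1–10.
14. D. F. P. Toupo and S. H. Strogatz, Nonlinear dynamics of the rock-paper-scissors game with mutations, *Phys. Rev. E* 91 (2015), 052907.
15. M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
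16. C. Conley, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, 1978.
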